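# Approximating the Planar Asymmetric TSP: A Contraction Property with Application

Claude

*Autonomous unpublished manuscript*

**Abstract**

Held and Karp bounded the length of a tour by solving a relaxed problem under the best choice of node multipliers. We show that in a planar digraph such multipliers nearly undo the effect of contraction. Suppose that the arc costs are polynomially bounded integers, and that a set $C$ of closed walks, each through a city, is contracted. Under the best multipliers, the optimum in the contracted graph determines the original optimum up to a factor $1+\eta$, an additive term $(\log n/\eta)^{O(1)}c(C)$, and an $O(n^2)$ rounding term. As an application, we obtain a randomized quasi-polynomial approximation scheme for the asymmetric Traveling Salesman Problem (TSP) in planar digraphs, with arbitrary nonnegative costs and an arbitrary set of nodes to be visited. To our knowledge, only constant factors were previously known.

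&nbsp;

In undirected planar graphs the traveling salesman problem can be approximated as closely as desired [1], [12], even if only some of the nodes must be visited [11]. Much less is known once the streets may be one-way. Let $G$ be a strongly connected planar digraph on $n\ge 2$ nodes, with a nonnegative cost on each arc. Opposite arcs may have unrelated costs, and either may be absent. Let $d(u,v)$ be the cost of a shortest path from $u$ to $v$. We are given at most $n$ *cities*, each located at a node. A *tour* $P$ is a cyclic ordering of the cities, and its length $d(P)$ is the sum of the distances from each city to the next. The minimum length $OPT$ is the cost of a cheapest closed walk through all the cities.

Frieze, Galbiati and Maffioli [6] find a tour of length at most $\lceil\log_2 n\rceil OPT$ in any digraph. As Shmoys and Williamson [20] observe, monotonicity gives the same factor for the Held-Karp bound. Oveis Gharan and Saberi [16] obtained a constant factor for planar digraphs, and this was extended to nearly-embeddable digraphs in [15]. Constant factors are now known for all digraphs [21], [22], [8], where an approximation scheme is impossible unless P = NP [17]. We know of no earlier approximation scheme for the planar case, even in quasi-polynomial time. Our main result provides one.

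**Theorem 1** *For every $\varepsilon\in(0,1]$ there is a randomized algorithm that, given a strongly connected planar digraph on $n$ nodes with nonnegative rational costs and a set of cities, finds a tour of expected length at most $(1+\varepsilon)OPT$. Its expected running time is $2^{O(\varepsilon^{-4}\log^{21}n)}$ times a polynomial in the input length.*

In particular, the problem is not APX-hard unless NP has randomized quasi-polynomial algorithms.

Klein's scheme [12] contracts a cheap set of edges, and uses the fact that a tour of the contracted graph can be repaired by doubling them. This fails for digraphs. Take $t$ paths of cost 0 from $u$ to $v$, each through its own city, and one arc of cost 1 from $v$ to $u$. Then $OPT=t$, but contracting one cycle of cost 1 reduces the optimum to 0. The remedy is to introduce Lagrangean multipliers on the nodes, as Held and Karp [9] did for 1-trees.

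A *circulation* is an integer vector on the arcs, of any sign, with inflow equal to outflow at each node. For a vector $f$ and a set of arcs $Y$, we write $c(f)=\sum_e c_ef_e$ and $f(Y)=\sum_{e\in Y}f_e$. The words *connected*, *component* and *block* refer to the underlying undirected graph. A *wall* is a nonnegative circulation $C$ such that each component of its support contains a city. Let $G/C$ be obtained by contracting each such component and discarding loops. Cities keep their identities, so several may now share a node.

Multipliers $\pi$ are *feasible* if all the reduced costs $c^\pi_{uv}=c_{uv}+\pi_u-\pi_v$ are nonnegative. Let $d'$ denote distance in $G/C$ under $c^\pi$, and let $w(\pi)$ be the length of an optimal tour there. Then

$$d'(u,v)\le d(u,v)+\pi_u-\pi_v. \tag{1}$$

The multipliers cancel around any cyclic sequence, so no tour becomes longer. Thus $\mathcal W=\max_\pi w(\pi)$, taken over feasible $\pi$, satisfies $\mathcal W\le OPT$. In the example, $\pi_u-\pi_v=1$ gives $w(\pi)=t-1$. In a planar digraph this monotonicity has an approximate converse.

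**Theorem 2** *Let $G$ be a strongly connected planar digraph with at most $n$ nodes, at most $n$ cities, and integer costs in $[0,n^5]$. Let $C$ be a wall and let $\eta\in(0,1]$. There is a number $M=O(\eta^{-2}\log^9 n)$, depending only on $n$ and $\eta$, such that*

$$\mathcal W\le OPT\le(1+\eta)(\mathcal W+2n^2)+Mc(C).$$

*More precisely, there is a randomized procedure, polynomial in $n$, $1/\eta$ and the input length, that successively proposes $N=n^{O(1)}$ feasible integer vectors $\pi^1,\dots,\pi^N$. If each $\pi^t$ is answered by a tour of length $W_t$ in $G/C$ under $c^{\pi^t}$, it returns a tour of $G$ whose expected length, given the answers, is at most*

$$(1+\eta)\Big(\frac1N\sum_{t}W_t+2n^2\Big)+Mc(C). \tag{2}$$

**Proof.** Answering with optimal tours shows that the second statement implies the first. We shall choose the multipliers so that the answers nearly average to a circulation of $G$, and then combine the answers two at a time.

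Let $\Pi$ be the set of real feasible vectors that vanish at one fixed node. Distances are at most $n^6$, so $|\pi_v|\le n^6$ on $\Pi$. Let $N=2^\ell$ be the least power of two with $N\ge 8n^{17}$. Join consecutive cities of the $t$-th answer by shortest paths in $G/C$, and let $F_t$ count how often each arc of $G$ is used. Let $z_t$ be the vector of outflow minus inflow of $F_t$ in $G$. There are at most $n^2$ arcs in all, so $\|z_t\|\le2n^2$. Also $c^\pi(F_t)=c(F_t)+\pi\cdot z_t$ for every $\pi$.

Let $\sigma^t$ maximize $\sum_{s<t}\sigma\cdot z_s-\frac b2\|\sigma\|^2$ over $\sigma\in\Pi$, where $b=8n^4$. This convex quadratic program can be solved in polynomial time [13]. The standard regret bound for this rule [19, Theorem 2.11] states that, for all $\pi\in\Pi$,

$$\sum_t(\pi-\sigma^t)\cdot z_t\le\frac b2\|\pi\|^2+\frac Nb\max_t\|z_t\|^2 .$$

Here the right-hand side is at most $N$. We propose $\pi^t=\lfloor\sigma^t\rfloor$, which is feasible because the costs are integers. Rounding changes the inner product with $z_t$ by at most $n^2$. Hence

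$$\sum_t c(F_t)+\max_{\pi\in\Pi}\ \pi\cdot\sum_t z_t\ \le\ \sum_tW_t+2n^2N. \tag{3}$$

By minimum-cost flow duality, the maximum in (3) is the cost of a nonnegative integer flow $y$ for which $y+\sum_tF_t$ is a circulation. Add $y$ to $F_1$. Each $F_t$ is still a circulation in $G/C$, and their sum is a circulation in $G$.

It will be convenient to add a parallel copy of each arc used by $C$, and to regard $C$ as a circulation on these *wall arcs*. A *signed tour* is a circulation $f=(F,p)$ with two properties:

- The part $F$ on the original arcs is nonnegative. The part $p$ on the wall arcs may have any sign.
- The cities, the wall arcs and the arcs used by $F$ form a connected graph.

Its cost is $c(F)$. It is enough to connect the cities. Any other component then contains no wall arc, and can be deleted without changing $p$.

Fix a spanning forest of the wall arcs, and let $p_t$ be the unique flow on it that makes $(F_t,p_t)$ a circulation. This flow is linear in $F_t$. We therefore have $N$ signed tours with

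$$\sum_tp_t=0,\qquad \frac1N\sum_tc(F_t)\le\frac1N\sum_tW_t+2n^2. \tag{4}$$

Our goal is a single signed tour of about this cost in which $p$ is small. Adding a small multiple of $C$ will then make it nonnegative.

We first need a version of the directed decomposition of Bernstein, Nanongkai and Wulff-Nilsen [3], which has its origin in work of Seymour [18]. We include a proof, using the random order of [4]. Let $\kappa=\lceil 2(1+\ln n)\log_2n\rceil$. In an ordered partition, call a pair $(u,v)$ *reversed* if the part of $u$ comes after the part of $v$.

**Lemma 1** *Let $X$ be a set of at most $n$ nodes or cities, and let $\rho>0$. In polynomial time one can sample an ordered partition of $X$ such that $d(u,v)\le\rho$ whenever $u$ and $v$ share a part, and each pair $(u,v)$ is reversed with probability at most $\kappa\, d(u,v)/\rho$.*

**Proof.** Call $x\in X$ a *center* if $\{v\in X:d(x,v)\le\rho/2\}$ or $\{v\in X:d(v,x)\le\rho/2\}$ has at most $|X|/2$ elements, and fix one such direction for it. If neither $u$ nor $v$ is a center, the outward ball of $u$ meets the inward ball of $v$, so $d(u,v)\le\rho$.

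Choose a radius uniformly in $[0,\rho/2]$, and take the centers in random order. Each center removes the remaining elements of its ball of this radius. A set removed by an outward ball is placed after all that remains, and one removed by an inward ball is placed before it. The final remainder contains no center and forms one part. Each removed set has at most $|X|/2$ elements and is partitioned recursively.

The pair $(u,v)$ is reversed at this level only if the first ball to contain either element is outward and contains only $u$, or is inward and contains only $v$. Number the centers by the radius at which their balls first reach $\{u,v\}$. For the $i$-th center to be responsible, the radius must fall in a fixed interval of length $d(u,v)$, and this center must precede the first $i-1$. The probability of this is at most $2d(u,v)/(i\rho)$. Sum over $i$ and over at most $\log_2n$ levels. □

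We now combine two signed tours $f_1=(F_1,p_1)$ and $f_2=(F_2,p_2)$. Let $k$ be a positive integer, to be chosen later, and let $m=12k^2$. Let $D$ be the graph formed by the cities, the wall arcs and the arcs used by $F_1$ or $F_2$. It is strongly connected, since adding a large multiple of $C$ to $f_1+f_2$ gives a circulation that is positive on all its arcs.

Embed $D$ in the plane. Every circulation on $D$ has an integer *height function* on the faces, such that the flow on an arc is the height on its left minus the height on its right (see [10]). Conversely, every integer function on the faces defines a circulation. Let $h_1$ and $h_2$ be height functions of $f_1$ and $f_2$, and let $g=h_2-h_1$.

Choose $a\in\{0,\dots,2m-1\}$ and $s\in\{0,\dots,k-1\}$ uniformly. Define $\psi$ on the integers by $\psi(0)=0$ and

$$\psi(x+1)-\psi(x)=\begin{cases}1&\text{if }(x+a)\bmod 2m<m,\\0&\text{otherwise.}\end{cases}$$

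The slope of $\psi$ changes at its *breakpoints*, the integers $x\equiv-a \pmod m$. Let $f$ be the circulation with height function

$$h=h_1+\psi(h_2-h_1)+\Big\lfloor\frac{h_1+s}k\Big\rfloor+\Big\lfloor\frac{h_2+s}k\Big\rfloor, \tag{5}$$

and let $B$ be the circulation defined by the last two terms. Thus $f$ follows $f_1$ and $f_2$ in alternate bands of values of $g$, and $B$ repeats every $k$-th contour of each.

The function $h_1+\psi(h_2-h_1)$ is nondecreasing in both $h_1$ and $h_2$, and it increases by 1 when both do. Hence $f\ge B\ge0$ on the original arcs. Moreover $\mathbf E B=(f_1+f_2)/k$, and on every arc $e$,

$$\mathbf E f_e=\Big(\frac12+\frac1k\Big)(f_1+f_2)_e,\qquad |f_e-\mathbf Ef_e|\le \frac m2+2\le m. \tag{6}$$

Let $\Phi$ consist of the wall arcs and the original arcs with $f_e>0$. This set may fail to connect the cities, and we measure the failure at each scale.

Let $\rho_j=2^{j-1}$, and let $\lambda$ be least with $\rho_\lambda\ge n^6$. For each $j<\lambda$, apply Lemma 1 to the nodes of $G$ with $\rho=\rho_j$, independently of $a$ and $s$. For $0\le j\le\lambda$, let $Y_j$ be the set of arcs of $D$ that are reversed at one of the scales $j,\dots,\lambda-1$. With $\omega=kC+F_1+F_2$, summing a geometric series gives

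$$\mathbf E\,\omega(Y_j)\le 2\kappa\,c(\omega)/\rho_j. \tag{7}$$

Call the strong components of $D-Y_j$ the *$j$-clusters*. Distances in $G$ between nodes of a $j$-cluster are at most $\rho_j$. Each $j$-cluster lies in a $(j+1)$-cluster, and there is just one $\lambda$-cluster. Let $D_j$ be obtained from $D$ by contracting the $j$-clusters and discarding loops. Every directed cycle of $D_j$ contains an arc of $Y_j$.

Let $S_j$ be the set of arcs of $\Phi$ that lie on a simple undirected path of $D_j$ between two nodes containing cities. Such a path in $D_{j+1}$ lifts to one in $D_j$, so $S_{j+1}\subseteq S_j$. In the spanning subgraph of $D_j$ with arc set $S_j$, let $n_j$ be the number of components that contain an arc or a city.

**Lemma 2** *For fixed $Y_j$, the expectation of $n_j-1$ over $a$ and $s$ is at most $2\omega(Y_j)/k$.*

**Proof.** Call a node of a block $\beta$ of $D_j$ *essential* if a city can be reached from it, ignoring directions, without using an arc of $\beta$. Then $S_j$ consists of the arcs of $\Phi$ in blocks with at least two essential nodes, and we consider only these blocks.

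Consider the spanning subgraph of $\beta$ with arcs $\Phi\cap\beta$. Call a component $\Gamma$ of it *bad* if it contains an arc or an essential node, but does not contain all the essential nodes. Joining each bad component by one edge to a fixed essential node of its block would connect all the cities and all of $S_j$. So $n_j-1$ is at most the total number of bad components.

We make three observations about $\beta$.

First, $h_1$ and $h_2$ induce well-defined values on the faces of $\beta$, and these determine $f$ on $\beta$ through (5). To see this, contract a spanning tree of each cluster, keeping the loops as separate blocks. This does not change the faces of $D$. A circulation restricts to a circulation on each block, and its height function is the sum of the height functions of these restrictions, up to a constant. The interiors of the arcs of $\beta$ all lie in one face of any other block. So the other blocks contribute only a constant on the two sides of these arcs.

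Second, for $i=1,2$, the wall arcs and the arcs used by $F_i$ meet $\beta$ in a connected subgraph that contains all its essential nodes. This holds because $f_i$ is a signed tour.

Third, call a node of $\beta$ a *saddle* if its outgoing arcs in $\beta$ are not consecutive in the cyclic order around it. There are at most $2|Y_j\cap\beta|$ saddles. This is the usual index count for plane digraphs (compare [7]). Suppose that $\beta$ has $n'$ nodes, $m'$ arcs, $t'$ faces and $s'$ saddles, and that $t_0$ faces are bounded by directed cycles. Since $\beta$ is strongly connected, each node has at least two angles between an incoming and an outgoing arc, and each saddle has at least four. Each face not bounded by a directed cycle has at least two angles of the other kind. There are $2m'$ angles, so

$$2m'\ge2n'+2s'+2(t'-t_0).$$

Euler's formula now gives $s'\le t_0$. Each of the $t_0$ faces has an arc of $Y_j$ on its boundary, so $t_0\le2|Y_j\cap\beta|$.

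We divide the bad components into three types.

Suppose that $\Gamma$ contains a wall arc. Since $C$ restricts to a circulation on $\beta$, the component contains a directed cycle of wall arcs, and hence a wall arc of $Y_j$. Over all blocks there are at most $C(Y_j)$ such components.

For every other $\Gamma$, all arcs of $\beta$ incident to $\Gamma$ are original arcs, so $f\ge B\ge0$ on them. Suppose that $B$ is positive on one of them. Then $\Gamma$ contains a directed cycle on which $B$ is positive, and hence an original arc of $Y_j$ with $B_e>0$. The expected number of such components is at most $(F_1+F_2)(Y_j)/k$. The first two types together contribute at most $\omega(Y_j)/k$.

In the remaining case, both floors in (5) are constant on the faces of $\beta$ incident to $\Gamma$. The values of $g$ on these faces therefore lie in an interval of length at most $2k-2$. This interval must contain a breakpoint. Otherwise $\psi$ has slope 0 throughout it or slope 1 throughout it, and $f$ equals one fixed $f_i$ on all arcs of $\beta$ incident to $\Gamma$. By the second observation $\Gamma$ would then contain every essential node, and would not be bad.

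We claim also that such a $\Gamma$ contains an arc of $Y_j$ or a saddle. If it contains an arc, then it contains a directed cycle, and so an arc of $Y_j$. Otherwise it is a single essential node $v$. By the second observation, both $f_1$ and $f_2$ send at least one unit out of $v$ in $\beta$. If $v$ were not a saddle, both $h_1$ and $h_2$ would rise by at least 1 from the face on the right of its outgoing arcs to the face on their left. So would $h$, and then $f$ would use an arc out of $v$, a contradiction.

In each block, attach a fixed incident face to every arc of $Y_j$ and every saddle. By the third observation, there are at most $3|Y_j|$ such objects in all. Each component of the last type contains an object whose face has a value of $g$ within $2k-2$ of a breakpoint. For a given object this has probability at most $4k/m$. The last type therefore contributes at most $12k|Y_j|/m\le\omega(Y_j)/k$. □

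**Corollary 1** *Let $\gamma=34\kappa\lambda/k$. From signed tours $(F_1,p_1)$ and $(F_2,p_2)$ one can construct a random signed tour $(F,p)$ such that*

$$\mathbf E\,c(F)\le(1+\gamma)\frac{c(F_1)+c(F_2)}2+16\kappa\lambda\,c(C),$$

*and such that $p$ always differs from $(1+2/k)(p_1+p_2)/2$ by at most $m$ on each wall arc.*

**Proof.** Start with $f$. Let $T_j$ be the set of nodes of $G$ that hold a city or are an end of an arc of $S_j$, so that $T_{j+1}\subseteq T_j$. For $j=0,\dots,\lambda$ in turn, do the following. While two nodes of $T_j$ in the same $j$-cluster are not connected by $\Phi$ and the walks added so far, add a shortest closed walk of original arcs through both. Such a walk costs at most $2\rho_j$.

Stage 0 is free, since the costs are integers and $\rho_0<1$. After stage $j$, the set $T_j$ meets at most $n_j$ components, so stage $j+1$ adds at most $n_j-1$ walks. After stage $\lambda$ the cities are connected, and we delete any other components. By Lemma 2 and (7), the added walks have expected cost at most

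$$\sum_{j<\lambda}4\rho_j\cdot\frac2k\cdot\frac{2\kappa\,c(\omega)}{\rho_j}=16\kappa\lambda\Big(c(C)+\frac{c(F_1)+c(F_2)}k\Big).$$

The flow on the wall arcs has not changed, so both claims follow from (6). □

Now take $k=\lceil68\kappa\lambda\ell/\eta\rceil$, so that $(1+2/k)^\ell\le(1+\gamma)^\ell\le1+\eta\le 2$. Combine the $N=2^\ell$ signed tours of (4) in pairs, for $\ell$ rounds, and let $(F,p)$ be the result.

The average of the $p_t$ is zero. Each round multiplies the accumulated error by at most $1+2/k$ and adds at most $m$. Hence $|p_e|\le2\ell m$ on every wall arc. Similarly,

$$\mathbf E\,c(F)\le(1+\eta)\Big(\frac1N\sum_tW_t+2n^2\Big)+32\kappa\lambda\ell\,c(C).$$

Adding $(2\ell m+1)C$ makes the flow positive on every wall arc. We then have a nonnegative connected circulation through all the cities, and an Eulerian circuit of it can be shortcut to a tour. This gives (2) with $M=32\kappa\lambda\ell+4\ell m+1$. Since $\kappa=O(\log^2n)$ and $\lambda,\ell=O(\log n)$, we have $M=O(\eta^{-2}\log^9n)$. The flow values stay polynomial in $n$ and $1/\eta$, and so does the running time. This completes the proof of Theorem 2. □

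The use of an approximation algorithm as an oracle to build a convex combination of solutions is in the spirit of Carr and Vempala [5]. The distinction between heavy and light groups below resembles that between dense and sparse regions in the scheme of Bartal, Gottlieb and Krauthgamer [2] for doubling metrics.

We now apply Theorem 2 to prove Theorem 1. The plan is to split the cities into smaller and smaller groups, so that a nearly optimal tour enters each group only a few times. Where a known tour spends much within a group, we pay for a wall that separates it. Elsewhere we use Lemma 1. Set

$$q=\lceil5\log_2n\rceil,\qquad \eta=\frac{\varepsilon}{8q},\qquad \theta=\Big\lceil\frac{96qM\lceil\log_2n\rceil}{\varepsilon}\Big\rceil,$$

$$K=1+8\kappa\theta q,\qquad L=\Big\lceil\frac{8\kappa(\theta+K)}{\eta}\Big\rceil .$$

If $\theta>n$, exact dynamic programming over subsets of cities runs within the claimed time. So assume that $\theta\le n$.

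Use [6] to find a tour $H$ of length $U\le\lceil\log_2n\rceil OPT$. We may assume that $U>0$. Delete the arcs of cost greater than $U$, and keep only the strong component containing the cities. Scale so that $U=n^4$, and round each cost down to an integer. We continue to write $OPT$ for the scaled, unrounded optimum. A tour is realized by at most $n^2$ arcs, so rounding hides at most $n^2$ of its length.

Every arc now lies on a cycle of cost at most $n^5$. Feasible multipliers and contraction never make a closed walk more expensive. Hence every graph below has integer costs in $[0,n^5]$, as Theorem 2 requires.

Set aside one city as the home city. For a set $X$ of other cities, a *run* of a tour $P$ in $X$ is a maximal sequence of consecutive cities of $P$ that belong to $X$. Let $d_X(P)$ be the total length of the steps within these runs.

The algorithm is recursive. A call at depth $i$ receives a graph $G$ with costs, a tour $H$, and the nested family of *groups* created so far. The *current* groups partition the cities other than home. Each current group $X$ comes with a number $\Delta_X$, and we maintain two conditions.

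- (i) $d(u,v)+d(v,u)\le\Delta_X$ for all $u,v\in X$.
- (ii) $d(H)\le U$, and $H$ has at most $1+8\kappa\theta i\le K$ runs in each current group.

At depth 0 there is one group, with $\Delta_X=U$. A call at depth $i<q$ splits every current group $X$ with $|X|\ge2$. Call $X$ *heavy* if $\theta\Delta_X\le d_X(H)+U/n$, and *light* otherwise.

Suppose that $X$ is heavy. Choose a city $r_X\in X$, and let $V_X$ be the set of nodes $v$ with $d(r_X,v)+d(v,r_X)\le3\Delta_X$. By (i), this set contains every shortest path between cities of $X$. It also contains a shortest path from $r_X$ to each of its nodes, so it is spanned by a shortest-path tree rooted at $r_X$.

We use the following fact of Lipton and Tarjan [14, proof of Lemma 2]. In a planar graph with nonnegative node weights and a rooted spanning tree, one can find in polynomial time two tree paths from the root whose removal leaves no component with more than $2/3$ of the weight. Apply it to the subgraph induced by $V_X$, weighting each node by its number of cities from $X$. Complete the two paths by shortest paths back to $r_X$. This gives a wall $C_X$ of cost at most $6\Delta_X$.

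Treat the cities of each remaining component as one unit, and each city on the two paths as a unit by itself. No unit exceeds $2|X|/3$, so the units can be divided into two new groups $X_1,X_2$ of size at most $2|X|/3$. Both inherit $\Delta_X$. Every shortest path between $X_1$ and $X_2$, in either direction, meets the closed walks of $C_X$. The sum $C$ of these walls over all heavy groups satisfies

$$c(C)\le\frac6\theta\sum_X\Big(d_X(H)+\frac Un\Big)\le\frac{12U}{\theta}. \tag{8}$$

Suppose that $X$ is light. Apply Lemma 1 to $X$ with $\rho=\Delta_X/4$. The expected number of reversed steps within the runs of $H$ in $X$ is less than $4\kappa\theta$. Resample until there are at most $8\kappa\theta$. Each trial succeeds with probability at least $1/2$, so a pair $(u,v)$ is now reversed with probability at most $8\kappa\,d(u,v)/\Delta_X$.

Choose a part with at most $|X|/2$ cities before it and at most $|X|/2$ after it. Split $X$ into the cities before this part, the part itself, and the cities after it, ignoring empty groups. The middle group receives the bound $\Delta_X/2$, and the other two inherit $\Delta_X$.

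By (1), condition (i) holds for the new groups in $G/C$ under any feasible multipliers. The next lemma maintains (ii), and shows that a good tour survives the splitting. As before, $d'$ is distance in $G/C$ under $c^\pi$.

**Lemma 3** *(a) In polynomial time one can find a tour $H'$ with $d'(H')\le d(H)$ for all feasible $\pi$, and with at most $8\kappa\theta$ more runs in each new group than $H$ has in its parent.*

*(b) For every tour $P$ there is a tour $P'$, depending on the random splits but not on $\pi$, such that*

$$\mathbf E\max_\pi d'(P')\le(1+\eta)\,d(P).$$

*It has at most $L$ more runs in each new group than $P$ has in its parent, and as many runs as $P$ in each older group.*

**Proof.** Every change below rearranges the cities of one current group $X$ among its runs, keeping each run nonempty and in its place. Such a change does not affect the number of runs in any set that contains $X$ or is disjoint from it.

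Consider first the heavy groups, and any tour. Insert an extra visit to $r_X$ in every step between $X_1$ and $X_2$. The shortest path for such a step $(u,v)$ passes through a node that is merged with $r_X$ in $G/C$. Therefore

$$d'(u,r_X)+d'(r_X,v)\le d(u,v)+\pi_u-\pi_v.$$

Together with (1), this shows that the enlarged cyclic sequence is no longer under $d'$ than the original was under $d$.

Within a run of $X$, the portion between two successive extra visits is a loop at $r_X$ whose cities are all in $X_1$ or all in $X_2$. Move all these loops to a single extra visit, with those of $X_1$ first. This does not change the length. Then shortcut the extra visits. The run that received the loops yields at most two runs in each of $X_1$ and $X_2$, and every other run yields at most one. So the number of runs grows by at most 1.

Next consider a light group $X$. A run with $j$ reversed steps consists of $j+1$ stretches that move monotonically through the ordered partition. It therefore yields at most $j+1$ runs in each new group. This proves (a).

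For (b), leave $P$ unchanged in a light group $X$ if its runs there have at most $L$ reversed steps. Otherwise shortcut each of these runs to its first and last city. At the first city of one run, insert a closed trip through all of $X$ in the cyclic order of $H$. Then shortcut the repeated visits, keeping the first and last cities of the runs in their original places. By (i) and (ii), the trip has length at most

$$d_X(H)+K\Delta_X\le(\theta+K)\Delta_X.$$

By the bound in (a), $H$ has at most $K$ runs in each new group within $X$. So the run containing the trip yields at most $K+2$ runs in that group, and every other run yields at most one. The increase is at most $K+1\le L$.

By Markov's inequality, this change is made with probability at most $8\kappa\,d_X(P)/(L\Delta_X)$. Its expected cost is thus at most $\eta\,d_X(P)$. Summing over the light groups, these changes give a tour of expected length at most $(1+\eta)d(P)$ under $d$. Now rearrange its heavy groups as above to obtain $P'$. □

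After splitting, the call runs the procedure of Theorem 2 with the wall $C$. It answers each $\pi^t$ by a call at depth $i+1$ on $G/C$, with costs $c^{\pi^t}$, the new groups and the tour $H'$.

Each split either multiplies the size of a group by at most $2/3$ or halves its bound $\Delta_X$. The first can happen at most $\log_{3/2}n$ times along a chain of groups. The second happens only for light groups, where $\Delta_X>U/(n\theta)\ge U/n^2$, and so at most $2\log_2n+1$ times. Hence at depth $q$ every current group is a single city.

A call at depth $q$ finds a shortest tour that has at most $K'=1+qL$ runs in every group of the family. Such a tour exists, since the bound in (ii) carries over to the older groups of $H$, whose run counts never change. It is found by dynamic programming. For each group and each set of at most $K'$ pairs of endpoints, we store the least total length of disjoint sequences of cities that have these endpoints and partition the group. A group has at most three children, and we try all ways of concatenating their sequences. Finally we close the single sequence of the initial group through the home city. This takes time $n^{O(K')}$.

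We now bound the length. Let $A=2(1+\eta)n^2+12MU/\theta$. Consider a call at depth $i$, and any tour $P$ with at most $1+iL$ runs in every group created so far. We claim that the call returns a tour of expected length at most

$$(1+\eta)^{2(q-i)}d(P)+A\sum_{j=0}^{q-i-1}(1+\eta)^j. \tag{9}$$

This is clear for $i=q$. For $i<q$, condition on the splits and on the history up to the choice of $\pi^t$. The tour $P'$ of Lemma 3 satisfies the hypothesis at depth $i+1$. So the expectation of $W_t$ is bounded by (9) for depth $i+1$, with $\max_\pi d'(P')$ in place of $d(P)$. Taking expectations and using Lemma 3(b), (2) and (8) proves the claim.

Let $\mathcal L$ be the length of the final tour under the unrounded costs. Then

$$\mathbf E\,\mathcal L\le(1+\eta)^{2q}OPT+2q\Big(2n^2+\frac{12MU}{\theta}\Big)+n^2 \tag{10}$$

$$\le\Big(1+\frac\varepsilon2\Big)OPT+\frac\varepsilon4OPT+(4q+1)n^2 \tag{11}$$

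$$\le(1+\varepsilon)OPT. \tag{12}$$

Inequality (10) is (9) for an optimal tour at depth 0, together with $(1+\eta)^q\le2$ and the rounding error. Inequality (11) follows from the choices of $\eta$ and $\theta$. Inequality (12) follows from $OPT\ge n^4/\lceil\log_2n\rceil$ and $\theta\le n$, which give $\varepsilon\, OPT/4\ge24qn^3$.

There are $O(N^q)=n^{O(\log n)}$ calls. Since $M=O(\varepsilon^{-2}\log^{11}n)$, we have $\theta=O(\varepsilon^{-3}\log^{13}n)$ and $K'=O(\varepsilon^{-4}\log^{20}n)$. The expected running time is therefore as claimed, and Theorem 1 is proved. □

Planarity was used for the height functions, for the count of saddles, and for the separator in a heavy group. We have made no attempt to reduce the exponents. The recursion has logarithmic depth and polynomial branching, so the argument does not give a polynomial-time approximation scheme, and we leave open whether one exists.
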